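# Optimal Disintegration of PAC-Bayesian Bounds, down to the Binomial Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disintegrated PAC-Bayesian bound certifies one hypothesis drawn from a learned posterior. The general theorem of Viallard, Germain, Habrard and Morvant does so with a Rényi divergence, a confidence term and a moment under the prior. We improve all three terms, and we determine exactly which bounds are valid in their framework. We then show that, for bounded losses and true risks bounded away from one, the drawn hypothesis can be certified with the exact binomial tail. When the divergence and the number of errors are of order $m$, the usual penalty $+\frac12\ln m$ becomes $-\frac12\ln m+O(\ln\ln m)$. The coefficient $-\frac12$ is optimal.

## 1 Introduction

Classical PAC-Bayesian bounds control a risk averaged over a posterior distribution, whereas a practitioner usually deploys one model. *Disintegrated* bounds, which go back to Catoni (2007) and Blanchard and Fleuret (2007), hold for a single draw from the posterior. These bounds, and the general theorem of Rivasplata et al. (2020), involve the density ratio at the drawn hypothesis. Viallard et al. (2021, Th. 2) replaced this ratio by a Rényi divergence, which does not depend on the draw and is easier to optimize. Their theorem is still used in its original form (Bastian et al., 2026).

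Two questions remain. The first is to find the best theorem of this kind. The second concerns the term $\ln(2\sqrt m)$ that appears when the theorem is applied to the risks on $m$ examples. Occam bounds have no such term and can even use the exact binomial tail, a discrepancy discussed by Langford (2002) and Foong et al. (2021).

Our contribution is accordingly twofold.

*(i)* We prove a general bound (Theorem 1) that strictly improves the one of Viallard et al. under the same assumptions (Corollary 2). We also characterize all the bounds that are valid in their framework (Theorem 3). Every valid penalty that ignores the drawn hypothesis is at least one of ours.

*(ii)* Theorem 1 needs less than a moment. We use this to certify the drawn hypothesis with the binomial tail (Theorem 6), and we give a lower bound that matches up to an iterated logarithm (Proposition 7). The main technical step is a maximal inequality (Theorem 5).

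Section 2 fixes the notation and recalls the known bounds. Section 3 states the general theorems, and Section 4 applies them to bounded losses. The longer proofs are in the Appendix.

## 2 Setting and basics

### 2.1 General notations

A sample $S=(z_1,\dots,z_m)$ is drawn from $\mathcal D^m$, where $\mathcal D$ is a distribution on $\mathcal Z$. A prior $P$ on the hypothesis set $\mathcal H$ is fixed in advance. An algorithm maps $S$ to a posterior $Q_S$ whose density $q_S(h)$ with respect to $P$ is jointly measurable. Unless stated otherwise, probabilities are over $S\sim\mathcal D^m$ and $h\sim Q_S$.

For a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, the true and empirical risks are $R_{\mathcal D}(h)$ and $R_S(h)$. We write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli distributions, and $\mathrm{kl}_+(a\|b)=\mathrm{kl}(a\|b)\mathbf 1\{a<b\}$. For $Q$ with density $q$ and $\alpha>1$, the Rényi divergence is $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbb E_Pq^\alpha$. For a measurable $\psi:\mathcal H\times\mathcal Z^m\to(0,\infty)$, let
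$$\mathbb M(\psi)=\mathbb E_{S\sim\mathcal D^m}\mathbb E_{h\sim P}\,\psi(h,S).$$

### 2.2 Known disintegrated bounds

With $\psi=\phi^{\alpha/(\alpha-1)}$, the theorem of Viallard et al. states that, with probability at least $1-\delta$,
$$\ln\psi(h,S)\le D_\alpha(Q_S\|P)+\frac{2\alpha-1}{\alpha-1}\ln\frac2\delta+\ln\mathbb M(\psi).\tag{1}$$
The bound of Rivasplata et al. is
$$\ln\psi(h,S)\le\ln q_S(h)+\ln\frac1\delta+\ln\mathbb M(\psi).\tag{2}$$
The usual choice is $\psi=e^{m\,\mathrm{kl}(R_S(h)\|R_{\mathcal D}(h))}$, for which $\mathbb M(\psi)\le2\sqrt m$ when $m\ge8$ (Maurer, 2004).

## 3 Disintegrated PAC-Bayesian theorems

### 3.1 Form of our bounds

In place of the Rényi divergence, we use the smooth max-divergence known from differential privacy:
$$D_\infty^{\varepsilon}(Q\|P)=\ln\inf\{\gamma>0:\ \mathbb E_P(q-\gamma)_+\le\varepsilon\}.$$
For $0<\lambda\le\delta<1$, our penalty is
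$$B_\lambda(Q)=D_\infty^{\delta-\lambda}(Q\|P)+\ln\frac1\lambda .$$
It is finite for every $Q$ when $\lambda<\delta$. Since $\mathbb E_P(q-\gamma)_+\ge1-\gamma$, we have $B_\lambda(Q)\ge\ln\frac{1-\delta+\lambda}{\lambda}>0$.

In place of the mean under the prior, we use the weak norm
$$W_S(\psi)=\sup_{t>0}\ t\,P\{h:\psi(h,S)>t\}\ \le\ \mathbb E_{h\sim P}\,\psi(h,S).$$

### 3.2 A sharper general disintegrated bound

**Theorem 1 (General Disintegrated Bound).** *For any distribution $\mathcal D$, any prior $P$, any algorithm, any measurable $\psi>0$, any $0<\lambda\le\delta<1$, and any $M>0$ such that*
$$\mathbb E_S\min\{1,\lambda W_S(\psi)/M\}\le\lambda,\tag{3}$$
*we have with probability at least $1-\delta$*
$$\ln\psi(h,S)\le B_\lambda(Q_S)+\ln M .$$
*Condition (3) holds in particular for $M=\mathbb E_SW_S(\psi)$ and for $M=\mathbb M(\psi)$.*

*Proof.* Fix $S$. If $B_\lambda(Q_S)=\infty$, the bound cannot fail. Otherwise let $\gamma=\lambda e^{B_\lambda(Q_S)}$, so that $\mathbb E_P(q_S-\gamma)_+\le\delta-\lambda$ by continuity. The bound fails on $E=\{h:\psi(h,S)>\gamma M/\lambda\}$, and
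$$Q_S(E)\le\mathbb E_P(q_S-\gamma)_++\min\{1,\gamma P(E)\}\le\delta-\lambda+\min\{1,\lambda W_S(\psi)/M\}.$$
Taking the expectation over $S$ gives the result. ∎

**Corollary 2.** *For any $Q$, any $\theta\in(0,1)$ and any $\alpha>1$,*
$$B_{(1-\theta)\delta}(Q)\le D_\alpha(Q\|P)+\frac\alpha{\alpha-1}\Big[\ln\frac1\delta+\mathrm{kl}\big(\tfrac1\alpha\big\|\theta\big)\Big].$$
*In particular, for any fixed $\alpha>1$, with probability at least $1-\delta$,*
$$\ln\psi(h,S)\le A_\alpha+\ln\mathbb E_{S'}W_{S'}(\psi),\qquad A_\alpha:=D_\alpha(Q_S\|P)+\frac\alpha{\alpha-1}\ln\frac1\delta.\tag{4}$$
*With $\ln\frac2\delta$ in place of $\ln\frac1\delta$, this holds for all $\alpha>1$ simultaneously.*

Equation (4) improves on Equation (1) by at least $\ln\frac1\delta+\frac{2\alpha-1}{\alpha-1}\ln2$. The simultaneous version is also smaller than (1), and it allows $\alpha$ to be chosen from the data.

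### 3.3 A characterization of the valid bounds

Fix $\mathcal H$, $P$, $\delta\in(0,1)$ and a nonempty family $\mathfrak Q$ of posteriors, for example the Gaussian ones. A *penalty* is a real function $B(Q,h)$, measurable in $h$. We call it *valid* if
$$\ln\psi(h,S)\le B(Q_S,h)+\ln\mathbb M(\psi)$$
holds with probability at least $1-\delta$ for every $\mathcal Z,\mathcal D,m,\psi$ and every algorithm with values in $\mathfrak Q$ for which this event is measurable. Equations (1) and (2) have this form.

**Theorem 3 (All Valid Penalties).** *A penalty $B$ is valid if and only if there is $\lambda\in(0,\delta]$ such that*
$$\forall Q\in\mathfrak Q,\qquad\mathbb E_{h\sim P}\big(q(h)-\lambda e^{B(Q,h)}\big)_+\le\delta-\lambda.\tag{5}$$
*In particular, a penalty that does not depend on $h$ is valid if and only if $B\ge B_\lambda$ on $\mathfrak Q$ for some $\lambda\in(0,\delta]$.*

The penalties of Theorem 1 therefore leave no room for improvement beyond the choice of $\lambda$. Equation (2) is the case $\lambda=\delta$ of (5).

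### 3.4 Comparison with the literature

The inequality $Q(E)\le\gamma P(E)+\mathbb E_P(q-\gamma)_+$ is standard. Liu et al. (2026) use it for generalization bounds, refining Hellström and Durisi (2020). The coefficient $\frac\alpha{\alpha-1}$ appears in Esposito et al. (2021) and in the information-theoretic bound of Viallard et al. These divergence-based single-draw bounds involve the joint law of $(S,h)$, hence the unknown $\mathcal D$, whereas $B_\lambda(Q_S)$ depends only on the observed posterior and the prior. The conversion behind Corollary 2 comes from differential privacy (Balle et al., 2020; Canonne et al., 2020).

## 4 The disintegration in action

### 4.1 Specialization to Gaussian posteriors

Let $P_t=\mathcal N(\mathbf v_t,\sigma^2\mathbf I)$ for $t=1,\dots,T$, let $Q_S=\mathcal N(\mathbf w,\sigma^2\mathbf I)$, and let $r_t=\|\mathbf w-\mathbf v_t\|/\sigma$. Write $\bar\Phi$ for the standard normal tail.

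**Corollary 4.** *For any $\mathcal D$, any loss in $[0,1]$, any $m\ge8$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,*
$$m\,\mathrm{kl}(R_S(h)\|R_{\mathcal D}(h))\le D_\infty^{\delta/2}(Q_S\|P_t)+\ln\frac{4T\sqrt m}\delta\le\frac{r_t^2}2+r_t\bar\Phi^{-1}\big(\tfrac\delta2\big)+\ln\frac{4T\sqrt m}\delta .$$

Viallard et al. obtain $r_t^2+\ln(16T\sqrt m/\delta^3)$. By Corollary 2, the middle expression is always smaller by at least $\ln(8/\delta)$. The last expression, which could also be deduced from (2), shows that the leading term is halved.

### 4.2 Certifying with the binomial tail

We now use the weak norm. Fix $\eta\in(0,\frac12]$. From here on, $C$ and $c$ denote positive constants that depend only on $\eta$, as do the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$. Define
$$p_h=\min\{R_{\mathcal D}(h),1-\eta\},\qquad k(h,S)=\lceil mR_S(h)\rceil,\qquad\pi(h,S)=\mathbb P\big[\mathrm{Bin}(m,p_h)\le k(h,S)\big].$$
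For the 0-1 loss, the statement $\pi(h,S)\ge u$ is the Clopper–Pearson test-set bound on $p_h$ at level $u$. Whenever this bound is below $1-\eta$, it is a bound on $R_{\mathcal D}(h)$.

The next result takes the place of Maurer's inequality. Let $g(u)=\ln^4(e+\ln\frac1u)$.

**Theorem 5 (Maximal Inequality).** *For any $\mathcal D$, any prior $P$, any loss in $[0,1]$, any $m$ and any $x\ge1$,*
$$\mathbb P_S\Big[\exists u\in(0,1]:\ P\{h:\pi(h,S)\le u\}>x\,u\,g(u)\Big]\le\frac{C\ln^2(ex)}x .$$

*Proof sketch (details in Appendices B to D).* We draw $h$ from the prior and build a sample on which $h$ makes unusually few errors. We then refresh the examples at random. Once the sample looks ordinary, a little more refreshing makes $h$ impossible to recover, even approximately. The number of errors of $h$ is then spread out given the sample. This bounds the supremum over $u$ by maximal functions of the refreshing semigroup. ∎

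**Theorem 6 (Disintegrated Binomial Tail Bound).** *For any $\mathcal D$, any prior $P$, any loss in $[0,1]$, any algorithm and any $0<\lambda<\delta\le\frac12$, the following holds with probability at least $1-\delta$. For every $A\ge B_\lambda(Q_S)$, with $k=k(h,S)$,*
$$\ln\frac1{\pi(h,S)}\le A+\mathcal E,\tag{6}$$
$$m\,\mathrm{kl}_+\Big(\frac km\Big\|p_h\Big)\le A-\frac12\ln\big(1+\min\{A,k\}\big)+\mathcal E,\tag{7}$$
*where $\mathcal E=4\ln\ln(e+A)+3\ln\ln(e/\lambda)+C$. For $\lambda=(1-\frac1\alpha)\delta$, one may take $A=A_\alpha$.*

Thus, up to a factor $e^{\mathcal E}$ in the level, the drawn hypothesis satisfies the test-set bound at level $\delta^{\alpha/(\alpha-1)}e^{-D_\alpha(Q_S\|P)}$. For fixed $\alpha$ and $\delta$, when $A_\alpha$ and $k$ are of order $m$, the right-hand side of (7) is $D_\alpha(Q_S\|P)-\frac12\ln m$ plus a term of order $\ln\ln m$. Equation (1) gives $D_\alpha(Q_S\|P)+\frac12\ln m$ plus a constant.

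The closest earlier result is Occam's hammer (Blanchard and Fleuret, 2007). It accepts the binomial tail, but adapting to the complexity $A$ costs about $\ln A$, which cancels the gain. Its authors note that their sharpness example does not come from averages of i.i.d. variables. Guan et al. (2025) remove $\ln(2\sqrt m)$ for finite classes, with the worst-case complexity $\ln(1/\min_hP(h))$. For exactly Gaussian statistics, Wei (2026, Cor. 3.2) proves an analogue of Theorem 5 without logarithmic factors. That result does not cover binomial tails, which differ from Gaussian tails by exponential factors at these levels.

### 4.3 Lower bounds

**Proposition 7.** *Let $\delta\in(0,1)$.*

*(i) Let $\alpha>1$ and $p\in(0,1-\eta]$. Let $0\le k<mp$ be an integer such that $u=\mathbb P[\mathrm{Bin}(m,p)\le k]\le\delta^{\alpha/(\alpha-1)}$. There are a problem with 0-1 loss, a prior and an algorithm for which, with probability greater than $\delta$, we have $A_\alpha\ge\ln\frac1u$ and*
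$$\ln\frac1{\pi(h,S)}\ge A_\alpha-\frac1{\alpha-1},\qquad m\,\mathrm{kl}_+(R_S(h)\|R_{\mathcal D}(h))\ge A_\alpha-\frac12\ln(2m)-\frac1{\alpha-1}.$$

*(ii) For $m\ge8$, there are a problem with 0-1 loss, a prior and an algorithm for which, with probability greater than $\delta$,*
$$m\,\mathrm{kl}_+(R_S(h)\|R_{\mathcal D}(h))\ge\ln q_S(h)+\tfrac12\ln m-C .$$

By (i), Equation (6) with $A=A_\alpha$ is optimal up to $\mathcal E+\frac1{\alpha-1}$, and the coefficient $\frac12$ in (7) cannot be increased. By (ii), a bound in terms of $\ln q_S(h)$ must keep $+\frac12\ln m$. A penalty that ignores the drawn hypothesis can thus have a smaller additive term, in addition to being easier to optimize.

## 5 Conclusion and future works

We have identified the best penalties in the general disintegration framework, and the optimal coefficient of $\ln m$ for bounded losses. Corollaries 2 and 4 are explicit. Theorem 6 is a statement about rates: we have not computed $C$, and we claim no numerical gain from it at usual sample sizes. We do not know whether the term $\ln\ln(e+A)$ or the truncation at $1-\eta$ can be removed.

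## Appendix A. Proofs of Corollary 2, Theorem 3 and Corollary 4

**Corollary 2.** Maximizing $(q-\gamma)/q^\alpha$ over $q$ gives $(q-\gamma)_+\le(\alpha-1)^{\alpha-1}\alpha^{-\alpha}\gamma^{1-\alpha}q^\alpha$. Hence
$$D_\infty^\varepsilon(Q\|P)\le D_\alpha(Q\|P)+\ln\Big(1-\frac1\alpha\Big)+\frac1{\alpha-1}\ln\frac1{\alpha\varepsilon}.$$
Taking $\varepsilon=\theta\delta$ and adding $\ln\frac1{(1-\theta)\delta}$ gives the first claim. For (4), apply Theorem 1 with $\theta=1/\alpha$. For the simultaneous version, take $\theta=\frac12$ and use $\mathrm{kl}(\cdot\|\frac12)\le\ln2$. ∎

**Theorem 3.** Assume (5) and $\mathbb M(\psi)<\infty$. Given $S$, the failure set $E$ satisfies
$$Q_S(E)\le\delta-\lambda+\lambda\,\mathbb E_P\big[e^{B(Q_S,\cdot)}\mathbf 1_E\big]\le\delta-\lambda+\lambda\,\mathbb E_P\psi(\cdot,S)/\mathbb M(\psi).$$
The right-hand side has expectation $\delta$, so $B$ is valid.

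Conversely, assume that $B$ is valid. Let $\mathcal V\subset\mathbb R^2$ be the set of finite points $(a,b)=(\mathbb E_P[e^{B(Q,\cdot)}\mathbf 1_E],\,Q(E))$, with $Q\in\mathfrak Q$ and $E$ measurable.

The convex hull of $\mathcal V$ does not meet the quadrant $\{a<1,\ b>\delta\}$. Indeed, suppose that a finite combination of pairs $(Q_i,E_i)$ with weights $w_i$ lies in it. Take $m=1$, let $S=i$ with probability $w_i$, and set $Q_S=Q_i$ and $\psi(\cdot,i)=e^{B(Q_i,\cdot)}\mathbf 1_{E_i}+\epsilon$. For small $\epsilon>0$ we have $\mathbb M(\psi)<1$. The bound then fails whenever $h\in E_S$, which has probability greater than $\delta$.

By separation, there are $\lambda,\mu\ge0$, not both zero, such that $\mu b-\lambda a\le\mu\delta-\lambda$ on $\mathcal V$. The point $(0,0)$ gives $\lambda\le\mu\delta$, so we may take $\mu=1$. The sets $E=\{B(Q,\cdot)\le n\}$ give points with $b\to1$, so $\lambda>0$. Finally, $E=\{q>\lambda e^{B(Q,\cdot)}\}$ has $a\le1/\lambda$ and gives (5). The last claim follows from the definition of $B_\lambda$. ∎

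**Corollary 4.** Apply Theorem 1 with $\lambda=\delta/2$, the prior $\bar P=\frac1T\sum_tP_t$ and Maurer's inequality. Since $T\bar P\ge P_t$, we have $D^\varepsilon_\infty(Q_S\|\bar P)\le D^\varepsilon_\infty(Q_S\|P_t)+\ln T$. For $q=dQ_S/dP_t$, the law of $\ln q$ under $Q_S$ is $\mathcal N(r_t^2/2,r_t^2)$. The second inequality then follows from $\mathbb E_{P_t}(q-\gamma)_+\le Q_S(q>\gamma)$. ∎

## Appendix B. Tools

We use three classical results.

- **Bernstein's inequality.** A sum of independent $[0,1]$-valued variables with total variance at most $v$ deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2v+2t/3)}$.
- **Esseen (1966).** A finite measure $\mu$ on $\mathbb R$ gives mass at most $\frac C\Omega\int_{-\Omega}^\Omega|\hat\mu(\omega)|\,d\omega$ to any interval of length $1/\Omega$.
- **Jogdeo and Samuels (1968).** If a sum of independent Bernoulli variables has an integer mean, this mean is a median. By monotonicity, if the mean is at most an integer $k$, the sum is at most $k$ with probability at least $\frac12$.

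Now let $0<p\le1-\eta$, $N=mp$ and $\sigma^2=N(1-p)$. Let $b$ and $F$ be the mass function and the distribution function of $\mathrm{Bin}(m,p)$. For an integer $0\le k\le N$, set $d=N-k$, $\xi=d/\sigma$ and $I=m\,\mathrm{kl}(k/m\|p)$. Stirling's formula, the usual quadratic bounds on $\mathrm{kl}$ and Chernoff's bound give
$$b(k)\asymp\frac{e^{-I}}{\sqrt{k+1}},\qquad b(k)\ge\frac{e^{-I}}{\sqrt{2m}},\qquad\frac{d^2}{2N}\le I\le\xi^2,\qquad F(k)\le e^{-I}.\tag{8}$$
For $k<N$, we also have
$$F(k-1)\le\Big(1-\frac dN\Big)F(k),\qquad\frac{\sqrt N}{1+\xi}\,b(k)\lesssim F(k)\le\frac Nd\,b(k).\tag{9}$$
Indeed, for $0\le i\le k$,
$$1-\frac{N-i+1}{\eta N}\le\frac{b(i-1)}{b(i)}=\frac{i(1-p)}{(m-i+1)p}\le\frac kN .$$
The right inequality gives both upper bounds in (9). With $L=\lfloor\eta N/(4d+4\sqrt N)\rfloor\le\sqrt N$, the left inequality gives $b(k-l)\ge\frac34b(k)$ for $0\le l\le L$. Summing these $L+1$ terms gives the lower bound.

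## Appendix C. The main lemma

In this appendix, we assume that $N=mR_{\mathcal D}(h)$ is an integer at most $(1-\eta)m$ for every $h$. The quantities $p,N,\sigma,b,F$ depend on $h$.

Let $\nu_h$ be the law of a pair $(z,y)$ with $z\sim\mathcal D$ and $y\sim\mathrm{Bernoulli}(\ell(h,z))$. We call $y$ the *mark* of $z$. Draw $h\sim P$, then $m$ independent pairs from $\nu_h$. Let $S$ be the examples and $K$ the sum of the marks. Define
$$\mathcal K_{h,j}=\{k:\ e^{-j-1}<F(k)\le e^{-j}\},\qquad Y_j(S)=e^j\,\mathbb P[K\in\mathcal K_{h,j}\mid S].$$
Since $K\sim\mathrm{Bin}(m,p)$ given $h$, we have $\mathbb EY_j\le1$.

**Lemma 8.** *For any integer $J\ge1$ and any $x\ge1$, with $\Lambda=\ln(eJx)$,*
$$\mathbb P_S\Big[\max_{J\le j<2J}Y_j>x\Big]\lesssim\frac{\Lambda^2}x .$$

*Proof.* A union bound gives $J/x$. We may therefore assume $J\ge C_0\Lambda$, where $C_0$ is a large constant chosen last. Throughout, $J\le j<2J$, and $\|\cdot\|_1$ is the norm of $L^1(\mathcal D^m)$.

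**Step 1: location of the sets $\mathcal K_{h,j}$.** Let $k\in\mathcal K_{h,j}$. From $F(k)\ge(1-p)^m\ge e^{-N/\eta}$ we get $N\ge\eta J$. Conditioning $P$ on $\{N\ge\eta J\}$ can only increase $Y_j$ (and $Y_j=0$ if this set is null), so we assume $N\ge\eta J$ for all $h$.

Since $F(N)\ge\frac12$, we have $k+1\le N$. Equations (8) and (9) then give $e^{-\xi^2}/(1+\xi)\lesssim F(k)\le e^{-d^2/(2N)}$. Hence
$$d\le2\sqrt{JN},\qquad\xi\asymp\sqrt J,\qquad e^jb(k)\le\frac{b(k)}{F(k)}\lesssim\sqrt{J/N}.\tag{10}$$

Define the *type* of $h$ as $\vartheta=N$ if $N\le J^3$, and $\vartheta=\infty$ otherwise. There are numbers $\zeta_{\vartheta,j}$ such that
$$|\xi-\zeta_{\vartheta,j}|\le C/\sqrt J\quad\text{for all $h$ of type $\vartheta$ and all }k\in\mathcal K_{h,j}.\tag{11}$$
For a finite type, $\mathcal K_{h,j}$ depends only on $(\vartheta,j)$, and its diameter is $O(\sqrt{N/J})$ by the first part of (9). For the infinite type, $k+1\asymp N$, and Taylor's formula gives $I=\xi^2/2+O(\xi^3/\sqrt N)=\xi^2/2+O(1)$. Thus $F(k)\asymp e^{-\xi^2/2}/\sqrt J$, and $\zeta_{\infty,j}=\sqrt{2j-\ln J}$ satisfies (11).

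**Step 2: a refreshing process.** Draw $h\sim P$ and set $d_t=e^{-t}\min\{N,2\sqrt{JN}\}$. At time $0$, draw $m$ independent marks with mean $(N-d_0)/m$. Draw each example from its conditional law under $\nu_h$ given its mark. Afterwards, replace each pair at rate one, independently, by a fresh draw from $\nu_h$.

Let $S_t$ be the examples at time $t$, let $K_t$ be the sum of the marks, and let $\xi_t=(N-K_t)/\sigma$. Two properties follow from the construction.

- Given $h$, the pairs at time $t$ are i.i.d. Their marks have mean $(N-d_t)/m$, and the law of an example given its mark is that of $\nu_h$.
- The examples are refreshed from $\mathcal D$ independently of $h$ and of the past. They evolve by a Markov semigroup $\mathsf T_s$ that is reversible for $\mathcal D^m$.

By (10), there is a constant $t_*$ such that $d_{t_*}\le d/2$ for every $k\in\mathcal K_{h,j}$. Let $\Delta=J^{-2}$ and $\mathcal T=\Delta\mathbb Z\cap[0,t_*]$. On $\mathcal T$, we have $d_t/\sigma\asymp\sqrt J$.

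Fix $k\in\mathcal K_{h,j}$ and consider the times at which $k\le N-d_t\le k+\sqrt{k+1}$. They form an interval in $[0,t_*]$, because $d_0\ge d$ and $\sqrt{k+1}\le d/2$. Its length is at least $\sqrt{k+1}/d$. This is $\gtrsim1/J$, since either $k\ge N/2$, or $N<16J$ by (10). The interval thus contains $\gtrsim\sqrt{k+1}/(d\Delta)$ points of $\mathcal T$. At each of them, (8) applied to the law of $K_t$ gives $\mathbb P[K_t=k\mid h]\gtrsim1/\sqrt{k+1}$. With (10), we obtain
$$e^jb(k)\lesssim\Delta J\sum_{t\in\mathcal T}\mathbb P[K_t=k\mid h].$$

For a bounded random variable $V$, let $\langle V\rangle_t$ be the density of $E\mapsto\mathbb E[V\mathbf 1\{S_t\in E\}]$ with respect to $\mathcal D^m$. The law of $S_t$ given $h$ and $K_t=k$ equals the law of $S$ given $h$ and $K=k$. Therefore, almost everywhere,
$$Y_j\lesssim\Delta J\sum_{t\in\mathcal T}\big\langle\mathbf 1\{K_t\in\mathcal K_{h,j}\}\big\rangle_t.\tag{12}$$

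**Step 3: first entrance into a good set.** Let
$$\beta=x|\mathcal T|\lesssim e^{2\Lambda},\qquad G=\Big\{\sum_{t\in\mathcal T}\langle1\rangle_t\le\beta\Big\}.$$
By Markov's inequality, $\mathcal D^m(G^c)\le1/x$. Let $\tau$ be the first $t\in\mathcal T$ with $S_t\in G$. Splitting according to $\tau$ is similar in spirit to the balayage used for the heat maximal operator by Spector and Stockdale (2026).

Let $\epsilon=e^{-7\Lambda}\le J^{-7}$. Let $\mathcal R$ be the event that, for all $r\le t$ in $\mathcal T$ and with $s=t-r$,
$$\Big|\xi_r-\frac{d_r}\sigma\Big|\le\frac{d_r}{2\sigma},\qquad|\xi_t-e^{-s}\xi_r|\le C\Big(\sqrt{\Lambda s}+\frac\Lambda{\sqrt J}\Big).$$
By Bernstein's inequality, the first condition fails at a given $r$ with probability at most $2e^{-cJ}$. When it holds, $K_r\le N$. Given $h$ and the past at time $r$, the variable $K_t$ is then a sum of independent Bernoulli variables, with mean $N-e^{-s}(N-K_r)$ and variance at most $2sN$. Bernstein's inequality and a union bound give $\mathbb P[\mathcal R^c]\le\epsilon$ for $C$ and $C_0$ large.

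A *class* is a triple $\kappa=(\vartheta,r,a)$ with $r\in\mathcal T$ and $a\in J^{-1/2}\mathbb Z\cap[c\sqrt J,C\sqrt J]$. We associate with it
$$E_\kappa=\{h\text{ has type }\vartheta,\ \tau=r,\ a\le\xi_r<a+J^{-1/2}\},\qquad f_\kappa=\langle\mathbf 1_{E_\kappa}\rangle_r .$$
The range of $a$ is chosen so that these disjoint events cover $\mathcal R\cap\{\tau<\infty\}$. There are $O(J^6)$ classes, and
$$f_\kappa\le\beta,\qquad\sum_\kappa\|f_\kappa\|_1\le1,\qquad\langle\mathbf 1_{E_\kappa}\rangle_{r+s}=\mathsf T_sf_\kappa .$$

Let $\mathcal T_{\kappa,j}$ be the set of $s\ge0$ such that $r+s\in\mathcal T$ and
$$|e^{-s}a-\zeta_{\vartheta,j}|\le C\big(\sqrt{\Lambda s}+\Lambda/\sqrt J\big).\tag{13}$$
If $S_t\in G$, then $\tau\le t$. If moreover $\mathcal R$ holds and $K_t\in\mathcal K_{h,j}$, then some $E_\kappa$ occurs with $t-r\in\mathcal T_{\kappa,j}$, by (11). So, on $G$, Equation (12) gives
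$$Y_j\lesssim\Delta J\sum_{t\in\mathcal T}\langle\mathbf 1_{\mathcal R^c}\rangle_t+\Delta J\sum_\kappa\sum_{s\in\mathcal T_{\kappa,j}}\Big\langle\mathbf 1_{E_\kappa}\mathbf 1\big\{|\xi_{r+s}-\zeta_{\vartheta,j}|\le C/\sqrt J\big\}\Big\rangle_{r+s}.\tag{14}$$

**Step 4: decay of Fourier transforms.** We claim that the following holds for a large constant $C_1$. If $s\ge s_0:=C_1\Lambda/J$, $r+s\in\mathcal T$ and $C_1\Lambda/s\le\omega^2\le\eta^2J$, then
$$\|\langle V\rangle_{r+s}\|_1\le\epsilon,\qquad\text{where }V=\mathbf 1_{E_\kappa}e^{\mathrm i\omega\xi_{r+s}}.\tag{15}$$

Let $U$ be the set of indices refreshed during $(r,r+s]$. It is independent of $h$ and of the path up to time $r$. Since $s\le t_*$ and $m\ge\eta J$, we have $|U|\ge csm$ except with probability $2e^{-csJ}$.

Let $\mathcal O$ consist of $U$ and of the examples of $S_r$ outside $U$. Given $\mathcal O$, take a conditionally independent copy of $h$ and of the path up to time $r$. We denote the copy with primes.

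The sample $S_{r+s}$ is a function of $\mathcal O$ and of the new examples $(\tilde z_i)_{i\in U}$. Given $U$, these are i.i.d. from $\mathcal D$ and independent of $h$ and of the past. Set $\chi_h(z)=1-\ell(h,z)+\ell(h,z)e^{-\mathrm i\omega/\sigma}$. Integrating out the new marks turns $V$ into $V_0\prod_{i\in U}\chi_h(\tilde z_i)$, where $V_0$ depends only on $h$, $U$ and the past, and $|V_0|\le\mathbf 1\{S_r\in G\}$. By Jensen's inequality,
$$\|\langle V\rangle_{r+s}\|_1^2\le\mathbb E\big|\mathbb E[V\mid\mathcal O,\tilde z]\big|^2=\mathbb E\big[V_0\overline{V_0'}\,\Gamma^{|U|}\big]\le\mathbb E\big[\mathbf 1\{S_r\in G\}\,|\Gamma|^{|U|}\big],\tag{16}$$
where $\Gamma=\mathbb E_{z\sim\mathcal D}\,\chi_h(z)\overline{\chi_{h'}(z)}$.

For fixed $h$ and $h'$, let $y$ and $y'$ be their marks on a common $z\sim\mathcal D$, drawn independently given $z$. Let $\rho$ be the correlation of $y$ and $y'$.

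*Case $|\rho|\le\frac12$.* Since $y'$ is binary, $\mathbb E\,\mathrm{Var}(y\mid y')=p(1-p)(1-\rho^2)$. At a frequency $|\varphi|\le1$, the characteristic function of a Bernoulli variable with variance $v$ has modulus at most $1-v\varphi^2/3$. As $\sigma^2\ge\eta^2J\ge\omega^2$,
$$|\Gamma|\le\mathbb E\big|\mathbb E[e^{-\mathrm i\omega y/\sigma}\mid y']\big|\le1-\frac{\omega^2}{4m}.$$
On $\{|U|\ge csm\}$, this case contributes at most $e^{-cs\omega^2}$ to (16).

*Case $|\rho|>\frac12$.* Here $h'$, which was drawn without seeing the discarded examples $(z_i)_{i\in U}$ of $S_r$, would detect that they are biased. We show that this is unlikely when $S_r\in G$. Condition on $U$, with $|U|\ge csm$, and let
$$X=\frac1{|U|}\sum_{i\in U}\ell(h',z_i)-p'.$$
Given $(h,h',\mathcal O)$, the discarded examples are i.i.d., with density
$$1-\frac{d_r}{\sigma^2}\big(\ell(h,z)-p\big)\le\frac1\eta$$
with respect to $\mathcal D$. Hence $X$ has conditional mean $-\rho\,(d_r/\sigma)\,\sigma'/m$. Its absolute value is at least $2\upsilon$, where $\upsilon=c\sqrt{Jp'/m}\lesssim p'$ depends only on $h'$. Each summand has variance at most $p'/\eta$, so Bernstein's inequality gives
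$$\mathbb P\big[|\rho|>\tfrac12,\ |X|<\upsilon\ \big|\ U\big]\le2e^{-c|U|J/m}\le2e^{-csJ}.$$

Suppose instead that $S_r$ had law $\mathcal D^m$, with $h'$ drawn from $\mathcal O$ by the same kernel. The discarded examples would then be independent of $h'$, and $\{|X|\ge\upsilon\}$ would have probability at most $2e^{-csJ}$. On $G$, the true law of $S_r$ has density at most $\beta$. Therefore
$$\mathbb P\big[S_r\in G,\ |X|\ge\upsilon\ \big|\ U\big]\le2\beta e^{-csJ}.$$

Altogether, (16) is at most $e^{-cs\omega^2}+C\beta e^{-csJ}\lesssim e^{(2-cC_1)\Lambda}$. This proves (15) for $C_1$ large.

**Step 5: summation over time.** Let $f_\kappa^*=\max_{s\in\mathcal T}\mathsf T_sf_\kappa$. Each term of the double sum in (14) is at most $f_\kappa^*$.

For $s\ge s_0$, we apply Esseen's inequality with $\Omega=\eta\sqrt J$ to the measure
$$\langle1\rangle_{r+s}(S)\ \mathbb P[E_\kappa,\ \xi_{r+s}\in\cdot\mid S_{r+s}=S].$$
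Its mass is $\mathsf T_sf_\kappa(S)$, and its Fourier transform is $\langle V\rangle_{r+s}(S)$. We bound the transform by the mass when $\omega^2<C_1\Lambda/s$, and we use (15) otherwise. The term indexed by $(\kappa,s)$ is then at most
$$C\sqrt{\frac\Lambda{Js}}\,f_\kappa^*+H_{\kappa,s},$$
where $H_{\kappa,s}\ge0$ does not depend on $j$ and $\|H_{\kappa,s}\|_1\lesssim\epsilon$.

There are $O(\Lambda/(J\Delta))$ grid times below $s_0$. Let $s_1$ be the smallest element of $\mathcal T_{\kappa,j}$ that is at least $s_0$, and let $s\ge s_1$ be another element. Since $a\gtrsim\sqrt J$, Equation (13) gives $s-s_1\le C_2\sqrt{\Lambda s/J}$, with $C_2$ independent of $C_1\ge1$. Taking $C_1\ge4C_2^2$ yields $s\le2s_1$. So there are $O(\sqrt{\Lambda s_1/J}/\Delta)$ such times, each with weight $O(\sqrt{\Lambda/(Js_1)})$. Their total weight is again $O(\Lambda/(J\Delta))$.

It follows that, on $G$,
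$$\max_{J\le j<2J}Y_j\lesssim\Lambda\sum_\kappa f_\kappa^*+\Delta J\Big(\sum_{t\in\mathcal T}\langle\mathbf 1_{\mathcal R^c}\rangle_t+\sum_{\kappa,s}H_{\kappa,s}\Big).\tag{17}$$
The second term has norm $O(J^{-1}\cdot J^8\epsilon)=O(1)$.

**Step 6: the maximal functions.** We use the argument of Rota (1962). Let $(\tilde S_t)$ be the stationary process with semigroup $\mathsf T$, and let $w_\kappa=\|f_\kappa\|_1$. By reversibility,
$$\mathsf T_tf_\kappa(\tilde S_t)=\mathbb E[f_\kappa(\tilde S_0)\mid\tilde S_u,\ u\ge t]$$
is a reverse martingale with values in $[0,\beta]$. Let $Z$ be its maximum over $t\in\frac12\mathcal T$. Doob's inequality gives $\mathbb P[Z>y]\le w_\kappa/y$, hence $\mathbb EZ\le w_\kappa(1+\ln(\beta/w_\kappa))$.

Since $\mathsf T_sf_\kappa(\tilde S_0)=\mathbb E[\mathsf T_{s/2}f_\kappa(\tilde S_{s/2})\mid\tilde S_0]\le\mathbb E[Z\mid\tilde S_0]$, the same bound holds for $\|f_\kappa^*\|_1$. There are $O(J^6)$ weights $w_\kappa$, with sum at most one. Thus
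$$\sum_\kappa\|f_\kappa^*\|_1\lesssim1+\ln\beta+\ln J\lesssim\Lambda .$$
The right-hand side of (17) therefore has expectation $O(\Lambda^2)$. Markov's inequality and $\mathcal D^m(G^c)\le1/x$ complete the proof. ∎

## Appendix D. Proofs of Theorems 5 and 6

**Theorem 5.** Let $N=\lfloor mp_h\rfloor$. Multiply $\ell(h,\cdot)$ by $N/(mR_{\mathcal D}(h))\le1$, with $0/0=0$. Appendix C applies to this new loss, and $K,F,Y_j$ now refer to it.

Given $(h,S)$, the mean of $K$ is at most $k(h,S)$, so $K\le k(h,S)$ with probability at least $\frac12$. The mass function of $\mathrm{Bin}(m,N/m)$ is at most $(1+\frac1{\eta m})^m\le e^{1/\eta}$ times that of $\mathrm{Bin}(m,p_h)$. Hence
$$P\{h:\pi(h,S)\le u\}\le2\,\mathbb P\big[F(K)\le e^{1/\eta}u\mid S\big].\tag{18}$$

For each $i\ge0$, apply Lemma 8 with $J=2^i$ and threshold $x(i+1)^4$. The total failure probability is
$$\lesssim\sum_{i\ge0}\frac{(i+1)^2\ln^2(ex)}{x(i+1)^4}\lesssim\frac{\ln^2(ex)}x .$$
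Outside this event, $Y_j\le x(1+\log_2j)^4$ for all $j\ge1$.

Let $j_0=\lfloor\ln\frac1u-\frac1\eta\rfloor$. If $j_0\ge1$, the right-hand side of (18) is at most $2\sum_{j\ge j_0}e^{-j}Y_j\lesssim x\,u\,g(u)$. Otherwise $u\gtrsim1$, and the same bound is trivial. Rescaling $x$ by a constant gives the theorem. ∎

**Theorem 6.** Take $\psi=1/(\pi g(\pi))$. For $t>0$, let $u_t$ be the largest $u\in(0,1]$ with $ug(u)\le1/t$. Then $\{\psi>t\}\subseteq\{\pi\le u_t\}$, so Theorem 5 gives $\mathbb P_S[W_S(\psi)>x]\le C\ln^2(ex)/x$ for $x\ge1$. For $M\ge1$, it follows that
$$\mathbb E_S\min\{1,\lambda W_S(\psi)/M\}=\frac\lambda M\int_0^{M/\lambda}\mathbb P_S[W_S(\psi)>x]\,dx\lesssim\frac\lambda M\ln^3\frac{eM}\lambda .$$
Condition (3) thus holds with $M=C\ln^3(e/\lambda)$ for $C$ large. By Theorem 1, with probability at least $1-\delta$, the quantity $L=\ln(1/\pi(h,S))$ satisfies
$$L-4\ln\ln(e+L)\le A+3\ln\ln(e/\lambda)+C .$$
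Since $\delta\le\frac12$, we have $A\ge\ln\frac1{2\lambda}$, and so $L\lesssim1+A$. Substituting this into $\ln\ln(e+L)$ gives (6).

For (7), let $I=m\,\mathrm{kl}_+(k/m\|p_h)$. If $I\le A/2$, the claim follows from $\ln(1+A)\le A$. Otherwise $k<mp_h$. Applying (8) and (9), separately for $k\le mp_h/2$ and for $k>mp_h/2$, gives
$$\pi(h,S)\lesssim\frac{e^{-I}}{\sqrt{1+\min\{I,k\}}}\lesssim\frac{e^{-I}}{\sqrt{1+\min\{A,k\}}}.$$
Combining this with (6) gives (7), after enlarging $C$. The last claim is Corollary 2 with $\theta=1/\alpha$. ∎

## Appendix E. Proof of Proposition 7

Let $\mathcal D$ be uniform on $\{1,\dots,n\}\times[0,1)$, let $P$ be uniform on $[0,1)^n$, and set
$$\ell(h,(a,v))=\mathbf 1\{(h_a+v)\bmod1<p\}.$$
Every hypothesis has true risk $p$. With probability at least $1-m^2/n$, the sampled indices $a_1,\dots,a_m$ are distinct. For such a sample, $K=mR_S(h)$ has law $\mathrm{Bin}(m,p)$ under $P$. For the other samples we set $Q_S=P$. We take $n$ as large as needed.

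*(i)* Choose $\delta'\in(\delta,1)$ with $2(\delta'/\delta)^\alpha\le e$, and let
$$Q_S=\delta'P(\cdot\mid K\le k)+(1-\delta')P(\cdot\mid K>k).$$
Then
$$e^{(\alpha-1)D_\alpha(Q_S\|P)}=\delta'^\alpha u^{1-\alpha}+(1-\delta')^\alpha(1-u)^{1-\alpha}.$$
The first term is at least one and the second is at most one. Hence $\ln\frac1u\le A_\alpha\le\ln\frac1u+\frac1{\alpha-1}$.

With probability at least $\delta'(1-m^2/n)>\delta$, the indices are distinct and $K\le k$. In that case $\pi(h,S)\le u$, and (8) gives $m\,\mathrm{kl}_+(K/m\|p)\ge\ln\frac1u-\frac12\ln(2m)$. This proves both inequalities.

For the optimality of the coefficient in (7), take $p=\frac12$ and $k=\lfloor m/4\rfloor$. Then $A_\alpha$ is of order $m$, and $P(K\ge m/8\mid K\le k)\to1$.

*(ii)* Take $p=\frac12$. Let $Q_S$ be the uniform mixture of the distributions $P(\cdot\mid K=k)$ over the integers $k\in[m/8,m/4]$. There are at least $m/16$ of them. By (8), the drawn hypothesis satisfies
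$$q_S(h)\le\frac{16}{m\,b(K)}\le\frac{16\sqrt2}{\sqrt m}\,e^{m\,\mathrm{kl}_+(K/m\|1/2)},$$
which is the claim. ∎
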